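# Order-optimal tree reconstruction from finite-state lineage recorders using delayed repair

Claude

*Autonomous unpublished manuscript*

**In lineage tracing the mutation process is engineered, so one can ask which process is best. Consider ultrametric trees of height 1 with $n$ leaves and no edge shorter than $l$. For models with a fixed number of states, existing guarantees over these trees ask for order $\log(n)/l^2$ characters, and the inverse square is necessary for the classical models. Here we optimize over all $s$-state continuous-time Markov chains, with i.i.d. characters and rates that may depend on $l$. For fixed $s\ge4$, small $l$ and $3\le n\le 2^{1/(4l)}$, we prove that the optimal number of characters is $\Theta(\log(n)/l^{3/2})$. It is attained by a CRISPR-Cas9 model with two indel outcomes, in which a cut is heritable and takes time about $l$ to repair. The lower bound holds for every chain and every algorithm. Up to logarithmic factors, the inverse square persists for chains with at most three states, for rooted reconstruction under stationary reversible chains, and for estimating the distance between two cells to within $l$ from their own characters.**

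Lineage tracing technologies write heritable mutations into dividing cells, and the cell phylogeny is then inferred from the mutations found at the leaves. Target sites, or characters, are a scarce resource. The number needed depends mainly on the shortest time $l$ between divisions, measured as a fraction of the experiment.

Two behaviors are known. If mutations never collide, which requires infinitely many states, an edge of length $l$ can be resolved with order $1/l$ characters (Mossel and Steel 2004; Fischer and Steel 2009). The symmetric two-state model needs order $1/l^2$ (Steel and Székely 2002), however its rate is chosen (Fischer and Steel 2009). The same exponent holds for any fixed irreducible stationary finite-state chain, with a constant that depends on the chain (Martyn and Steel 2012). Work on the most informative characters has tuned the overall rate of a given chain (Townsend 2007; Steel and Leuenberger 2017). For CRISPR-Cas9, the bounds of Wang et al. (2023) are inverse quadratic in general, and improve if collisions become rare as $l$ shrinks or if edge lengths are further restricted.

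Recently, An et al. (2026) proved a guarantee for Neighbor-Joining (NJ) on ultrametric trees that accepts general Markov chains, including irreversible ones. This invites a design question: which chain should be put into such a theorem? Their bound is at least of order $\log(n)/l^2$ for every choice. We ask whether this is a true limit of finite-state recorders.

It is not. We show that four states suffice for $O(\log(n)/l^{3/2})$ characters, and that no chain with a fixed number of states does better. The construction treats cutting and repair as separate events. A site that is cut but not yet repaired when a cell divides can receive different indels in the two daughters, and so marks the division itself. Chains with a cut state are used to describe Cas9 repair kinetics (Brinkman et al. 2018), and persistent DNA lesions are known to produce several alleles in related cells (Aitken et al. 2020; Spencer Chapman et al. 2025). To our knowledge, the effect of such a delay on the number of characters has not been studied.

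## Methods

### Problem setup

We use the evolutionary models of An et al. (2026), restricted to finitely many states.

**Definition 1 (Trees).** $\mathbb T(n,l)$ is the set of ultrametric rooted binary trees of height 1 with $n$ labeled leaves and all edges of length at least $l$. The root has degree 1. The *depth* of a point is its distance from the root. We write $ab|c$ if the last common ancestor of leaves $a,b$ is not an ancestor of leaf $c$.

**Definition 2 (Recorder).** An *$s$-state recorder* is a continuous-time Markov chain on $s$ states, with root distribution $\mu$, rate matrix $Q$ and transition matrices $P_t=e^{tQ}$. A character is generated by running the chain down the tree. Both daughters inherit the current state at a division and then evolve independently. The data are the leaf states of $k$ i.i.d. characters.

**Definition 3 (Character complexity).** A recorder *succeeds with $k$ characters* if some algorithm returns the correct rooted topology with probability at least $1-\delta$ on every tree in $\mathbb T(n,l)$. We let $k_s^*(n,l,\delta)$ be the least $k$ with which some $s$-state recorder succeeds. The recorder and the algorithm may depend on $n$, $l$ and $\delta$.

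Throughout, we assume
$$0<l\le 1/8,\qquad 3\le n\le 2^{1/(4l)},\qquad 0<\delta\le 1/20 .$$
The restriction on $n$ is mild, since $\mathbb T(n,l)$ is empty for $n>2^{1/l}$.

**Definition 4 (Cut-and-repair recorder).** The states are $0$ (intact), $*$ (cut) and the indels $1,\dots,m$. The root is in state $0$. The transitions are
$$0\to *\ \text{ at rate }\lambda,\qquad *\to j\ \text{ at rate } q_j/l,$$
where $(q_j)$ is a probability vector. Indels are absorbing. The *collision probability* is $q=\sum_j q_j^2$.

The mean repair time is $l$. Instantaneous repair would give the usual CRISPR-Cas9 model.

### Overview of theoretical results

Theorem 1 gives the guarantee for the cut-and-repair recorder, and Theorem 2 gives the matching lower bound. The main tool for the lower bound is Lemma 1, an inequality for geometric means of martingales. In the Results, we use these tools to identify settings where the improvement is unavailable. All proofs are in Supplemental Text S1, which follows the Discussion.

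### Theoretical results

**Theorem 1 (informal).** Look for characters at which two cells share an indel and a third cell has a different one. A single cut that is open when the third cell's lineage branches off can produce this pattern, and does so with probability of order $\lambda l$. If no cut is open at either division, a misleading pattern needs three separate cuts, which has probability $O(\lambda^3)$. Taking $\lambda\approx\sqrt l$ balances the two and leaves a useful fraction $l^{3/2}$ of the characters.

> **Algorithm 1. TripletVote**
>
> 1. For each triple of leaves and each resolution $ab|c$, count the characters at which all three leaves carry indels and $X_a=X_b\ne X_c$.
> 2. For each triple, keep a resolution with the largest count.
> 3. Return a tree displaying these triplets, found by the algorithm of Aho et al. (1981). If there is none, return any tree.

The algorithm runs in polynomial time and uses no model parameters. It does not need to distinguish $*$ from $0$.

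**Theorem 1 (Guarantee for delayed repair).** *Consider a cut-and-repair recorder with $q\le1/2$ and $\lambda=\min\{1,\sqrt{l/q}\}$. On every tree in $\mathbb T(n,l)$, Algorithm 1 returns the correct rooted topology with probability at least $1-\delta$ whenever*
$$k\ \ge\ 3000\,\ln(n^3/\delta)\,\max\Big\{\frac1l,\ \frac{\sqrt q}{l^{3/2}}\Big\}.$$

**Theorem 2 (Lower bound for every recorder).** *There is an absolute constant $c>0$ such that, if $l\le c/s^4$, every $s$-state recorder that succeeds with $k$ characters has*
$$k\ \ge\ \frac{c\,\ln(n/\delta)}{s^6\,l^{3/2}} .$$

Theorem 2 places no restriction on the rates. Two equally likely indels give a four-state recorder in Theorem 1, so the bounds match.

**Corollary 1 (Optimal number of characters).** *For fixed $s\ge4$ and $l\le c/s^4$, with constants depending only on $s$,*
$$k_s^*(n,l,\delta)=\Theta\!\left(\frac{\ln(n/\delta)}{l^{3/2}}\right).$$

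The difficulty in Theorem 2 is that rates may be arbitrarily large and leaf patterns arbitrarily rare. A recorder can be very sensitive to divisions at a particular depth, so the hard tree must be chosen according to the recorder. We show that sensitivity at any depth uses up part of a bounded potential, so that some depth is poorly resolved. The use of a concave potential follows Burkholder's (1984) approach to martingale inequalities.

**Lemma 1 (Geometric mean lemma).** *Let $r\in\{2,3\}$, and let $Y$ be a random vector in $[0,1]^r$ with mean $y$. Put $G=(y_1\cdots y_r)^{1/r}$, $G'=(Y_1\cdots Y_r)^{1/r}$ and $\varphi(x)=x-x^2/4$. Then, with $K=384$,*
$$y_3\;\mathbb E\,|(Y_1-y_1)(Y_2-y_2)|\ \le\ K\,\big(\varphi(G)-\mathbb E\,\varphi(G')\big),$$
*where the factor $y_3$ is omitted if $r=2$.*

**Remark 1.** Theorem 1 of An et al. (2026) asks for $k\ge B^2\ln(n/\delta)/\Delta^2$. Here $\Delta$ is the minimum increment of an increasing function $f:[0,2]\to[0,B]$ over steps of length at most $l/2$. At least $3/l$ such steps fit in $[0,2]$, so $\Delta\le Bl/3$. Their condition therefore requires $k\ge9\ln(n/\delta)/l^2$ for every model and dissimilarity.

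**Remark 2.** Suppose entries go missing independently of the states and i.i.d. across characters, and each triple of cells is jointly observed with probability at least $p^3$. Then Theorem 1 holds with its bound divided by $p^3$, because the three vote probabilities of a triple are scaled by a common factor. Theorem 2 remains true if the rates follow a common time-dependent schedule, since its proof does not use homogeneity in time.

## Results

### Settings in which the inverse square persists

Our construction reads three cells at once, is irreversible and has four states. The next theorem shows what is lost without each of these features.

**Theorem 3 (Three obstructions).** *For each $s$ there are $c_s,l_s>0$ such that the following hold for all $l\le l_s$ and all $s$-state recorders.*

*(a) Let two leaves of an ultrametric tree of height 1 be at an unknown distance $t\in[1/2,1]$. Suppose an estimator sees only their $k$ characters and, for every such $t$, has error less than $l$ with probability at least $1-\delta$. Then $k\ge c_s\ln(1/\delta)/(l\ln(1/l))^2$.*

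*(b) If the recorder is reversible with respect to $\mu$ and succeeds with $k$ characters, then $k\ge c_s\ln(1/\delta)/l^2$.*

*(c) If $s\le3$ and the recorder succeeds with $k$ characters, then $k\ge c_s\ln(n/\delta)/(l\ln(1/l))^2$.*

The condition of Atteson (1999) for NJ asks for distance errors below $l/2$. By part (a), estimating each distance from its own pair of cells cannot meet this condition at the optimal number of characters. This includes the maximum likelihood and Bayesian distances that An et al. (2026) suggest as alternatives to moment matching.

### Reversible chains on unrooted quartets

Part (b) relies on the need to place the root. Without that requirement, a similar mechanism works for reversible chains.

**Proposition 1 (A reversible example).** *Consider an unrooted four-leaf tree with interior edge of length $l$ and pendant edges of length 1. For all sufficiently small $l$, there is a stationary reversible six-state chain, depending on $l$, for which $O(\ln(1/\delta)/l^{3/2})$ characters determine the topology with probability at least $1-\delta$.*

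For this tree, Fischer and Steel (2009) conjectured that their quadratic bound extends to stationary reversible finite-state chains, up to a constant factor. Proposition 1 shows that this factor cannot depend only on the number of states. It does not contradict the conjecture for an individual chain.

## Discussion

With a fixed number $s\ge 4$ of states and rates tuned to $l$, the optimal exponent is $3/2$. It lies strictly between the exponents of the classical finite-state and collision-free models. In the optimal design, repair takes about as long as the shortest edge, and only a fraction of order $\sqrt l$ of the sites in a cell is ever cut.

These results concern orders of growth. We have not optimized constants or run experiments, and we do not claim a gain at present experimental sizes. The model also passes the cut state to both daughters. A natural lesion on one DNA strand does not behave this way, so an implementation would need a heritable, short-lived intermediate state.

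Three questions remain open. The first is the dependence on $s$, for which our bounds give $s^{-1/2}$ from above and $s^{-6}$ from below. The second is whether some distance method attains the exponent $3/2$ by exploiting correlations between the errors of different pairs, which Theorem 3(a) does not exclude. The third is how much can be gained when different characters follow different chains.

## Supplemental Text S1: Proofs

### Proof of Theorem 1

We use the following Chernoff bound. Suppose each of $k$ independent trials votes for one option with probability $\alpha$, and for another with probability $\beta<\alpha$. Exponential Markov's inequality with base $\sqrt{\alpha/\beta}$ gives
$$\mathbb P(\text{second count}\ge\text{first count})\le\big(1-(\sqrt\alpha-\sqrt\beta)^2\big)^k. \tag{1}$$

A lineage is in state $*$ at depth $t$ with probability $\int_0^t\lambda e^{-\lambda x}e^{-(t-x)/l}\,dx$. For $l\le t\le1$ and $\lambda\le1$, this lies between $e^{-1}(1-e^{-1})\lambda l$ and $\lambda l$.

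Fix a true triplet $ab|c$. Let $v$ be the last common ancestor of $a,b$, and let $u$ be that of $a,b,c$. We split according to the state $X_v$.

Suppose $X_v\in\{0,*\}$, so that also $X_u\in\{0,*\}$. Given $X_u$, $X_v$ and the event that all three leaves carry indels, these indels are i.i.d. with law $(q_j)$. This case therefore contributes the same probability $\beta$ to each of the three votes. If $X_v=0$, three independent cuts are needed, each of probability at most $\lambda$. Since $q\le1/2$ and $q\lambda^2\le l$,
$$\beta\le q\,(\lambda l+\lambda^3)\le\tfrac32\lambda l .$$

Suppose $X_v$ is an indel. Then $X_a=X_b$, so only the correct resolution can receive a vote. Let $\gamma$ be the probability contributed by this case. A vote occurs if $X_u=*$ and the paths from $u$ to $v$ and from $u$ to $c$ repair the cut to different indels. Both paths have length at least $l$, and $u$ has depth at least $l$. Hence
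$$\gamma\ge e^{-1}(1-e^{-1})^3(1-q)\,\lambda l\ge\lambda l/22 .$$

The quantity $(\sqrt{\beta+\gamma}-\sqrt\beta)^2$ increases with $\gamma$ and decreases with $\beta$. It is thus at least
$$\lambda l\,\big(\sqrt{3/2+1/22}-\sqrt{3/2}\big)^2\ge\lambda l/3000 .$$
By (1) and a union bound, some triplet is wrong with probability at most $n^3e^{-k\lambda l/3000}\le\delta$. A rooted binary tree is determined by its triplets. ∎

### Proof of Lemma 1

If some $y_i=0$, then $Y_i=0$ almost surely and both sides vanish. Otherwise put $\rho_i=Y_i/y_i$. Let $\rho_+$ and $\rho_-$ be the largest and smallest of these ratios. Their geometric mean is $g=G'/G$. Let $\Gamma=\frac1r\sum_i\rho_i-g\ge0$.

Replacing both $\rho_+$ and $\rho_-$ by $\sqrt{\rho_+\rho_-}$ preserves $g$. The AM–GM inequality then gives $\Gamma\ge(\sqrt{\rho_+}-\sqrt{\rho_-})^2/r$, and so
$$(\rho_+-\rho_-)^2\le12\rho_+\Gamma .$$
The left side of the lemma is $\mathbb EW$, where $W=G^r|\rho_1-1||\rho_2-1|$. We claim that, pointwise,
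$$W\le192\,G\Gamma+2(G'-G)^2. \tag{2}$$

Suppose $G^{r-1}\rho_+\le8$. Since $|\rho_i-1|\le(\rho_+-\rho_-)+|g-1|$, we have $W\le24G^r\rho_+\Gamma+2G^r(g-1)^2$. This gives (2), because $G^r\le G^2$.

Suppose $G^{r-1}\rho_+>8$. Then $\rho_+>8$ and $g\le1/G\le1/G^{r-1}<\rho_+/8$, so $\Gamma\ge\rho_+/3-\rho_+/8\ge\rho_+/5$. All coordinates lie in $[0,1]$, so
$$W\le\prod_i\max(y_i,Y_i)\le\Big(\prod_i\max(y_i,Y_i)\Big)^{1/r}\le G\rho_+\le5G\Gamma .$$
This proves (2).

Finally, $\mathbb E\rho_i=1$ gives $\mathbb E[G\Gamma]=G-\mathbb EG'$. Therefore
$$\varphi(G)-\mathbb E\varphi(G')=(1-G/2)\,\mathbb E[G\Gamma]+\tfrac14\mathbb E(G'-G)^2\ \ge\ \mathbb EW/384 .\qquad∎$$

### Tools for the lower bounds

Like Steel and Székely (2002), we use the Hellinger distance, $H^2(\nu,\nu')=\sum_x(\sqrt{\nu(x)}-\sqrt{\nu'(x)})^2$. It is a metric, and it does not increase when the same random map is applied to both laws. Its summands satisfy
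$$(\sqrt\alpha-\sqrt\beta)^2\le\min\{|\alpha-\beta|,\ (\alpha-\beta)^2/\beta\}. \tag{3}$$

Suppose two laws are products of $k$ factors, and corresponding factors have $H^2\le h\le1$. Their affinity $\sum\sqrt{\nu\nu'}$ is at least $(1-h/2)^k\ge e^{-hk}$. By Cauchy–Schwarz, $\sum\min(\nu,\nu')$ is at least half the squared affinity. So every test between the two laws has
$$\text{average error probability}\ \ge\ \tfrac14e^{-2hk}. \tag{4}$$

Let $M=\lfloor1/(4l)\rfloor\ge1/(8l)$, and let $t_w=wl$ for $0\le w\le M$. For $w<M$, *gadget $w$* is the ultrametric tree $ab|c$ of height $1/2$ with divisions at depths $t_w$ and $t_{w+1}$. The edges leading to $a$ and $b$ have length $\eta_w=1/2-t_{w+1}\ge1/4$.

Let $Z_t$ be the chain on one lineage, started in state $z$. For each state $x$, the sequence
$$\pi_w(x)=\mathbb P(Z_{1/2}=x\mid Z_{t_w})$$
is a martingale in $[0,1]$. Define
$$\nu_w^z(x_1,x_2,x_3)=\mathbb E[\pi_{w+1}(x_1)\pi_{w+1}(x_2)\pi_w(x_3)],\qquad \sigma_w^z(x_1,x_2,x_3)=\mathbb E[\pi_w(x_1)\pi_w(x_2)\pi_w(x_3)].$$
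These are the leaf laws of gadget $w$ and of the star that divides at depth $t_w$, given root state $z$. Let $\tilde\nu_w^z$ be $\nu_w^z$ with $b$ and $c$ exchanged. Since the star is symmetric,
$$H(\nu_w^z,\tilde\nu_w^z)\le2H(\nu_w^z,\sigma_w^z). \tag{5}$$

**Lemma 2 (From gadgets to trees).** *Suppose some $w$ satisfies $H^2(\nu_w^z,\tilde\nu_w^z)\le h\le1$ for all $z$. If the recorder succeeds with $k$ characters, then $k\ge\ln(n/\delta)/(22h)$.*

*Proof.* Let $N=\lfloor n/3\rfloor\ge n/5$. Take a balanced binary tree with $n-2N$ tips at depth $1/2$ and divisions at depths $l,2l,\dots$. Its last division has depth at most $l\lceil\log_2n\rceil\le3/8$. Attach gadget $w$ to $N$ tips, and extend the other tips to depth 1. In each gadget, exchange the labels $b,c$ according to an independent fair bit. This gives $2^N$ trees in $\mathbb T(n,l)$ with distinct topologies.

Reveal to the algorithm all states at depth $1/2$. Given these states, the pairs (bit, gadget data) are independent and the bits remain fair. By (4), all bits are recovered with probability at most
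$$\big(1-\tfrac14e^{-2hk}\big)^N\le\exp\big(-\tfrac N4e^{-2hk}\big).$$
Success forces $\frac N4e^{-2hk}\le-\ln(1-\delta)\le2\delta$, so $2hk\ge\ln(n/(40\delta))$. Since $n/\delta\ge60$, this is at least $\ln(n/\delta)/11$. ∎

**Lemma 3 (Choosing a depth).** *Consider $N$ nonincreasing sequences $(U_w)_{0\le w\le M}$ in $[0,1]$, with decrements $d_w=U_w-U_{w+1}$. For each $r\in\{2,3\}$ there is a $w<M$ at which the sum over the $N$ sequences satisfies*
$$\sum\min\{d_w,\ d_w^2/U_w^r\}=\begin{cases}O\big((Nl)^{3/2}\big),&r=3,\\ O\big((Nl\ln(1/l))^2\big),&r=2.\end{cases}$$
*The constants are absolute, and terms with $U_w=0$ are zero.*

*Proof.* For $r=3$, put $\tau=\sqrt{Nl}$ and $a_w=d_w/(U_w+\tau)^{3/2}$. Each sequence has
$$\sum_wa_w\le\int_0^\infty(x+\tau)^{-3/2}dx=2\tau^{-1/2}.$$
So at some $w$, the sum of $a_w$ over the sequences is at most $2N\tau^{-1/2}/M\le16\tau^{3/2}$. If $U_w\ge\tau$, then $d_w^2/U_w^3\le8a_w^2$. Otherwise $d_w\le3\tau^{3/2}a_w$. The total is at most $(8\cdot16^2+3\cdot16)\tau^3$.

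For $r=2$, put $a_w=d_w/(U_w+l)$. Each sequence has $\sum_wa_w\le\ln(1+1/l)\le2\ln(1/l)$. So at some $w$, the sum over the sequences is at most $\kappa=16Nl\ln(1/l)$. If $U_w\ge l$, then $d_w^2/U_w^2\le4a_w^2$. Otherwise $d_w\le2la_w$. The total is at most $4\kappa^2+2l\kappa\le6\kappa^2$. ∎

### Proof of Theorem 2

For each starting state $z$ and pattern $x=(x_1,x_2,x_3)$, define
$$U_w=\mathbb E\,\varphi\big((\pi_w(x_1)\pi_w(x_2)\pi_w(x_3))^{1/3}\big).$$
The martingale property gives
$$\nu_w^z(x)-\sigma_w^z(x)=\mathbb E\big[(\pi_{w+1}(x_1)-\pi_w(x_1))\,(\pi_{w+1}(x_2)-\pi_w(x_2))\,\pi_w(x_3)\big].$$
Apply Lemma 1 conditionally on $Z_{t_w}$. It shows that $U_w$ is nonincreasing and that $|\nu_w^z(x)-\sigma_w^z(x)|\le Kd_w$. Since $0\le\varphi(G)\le G$ on $[0,1]$, Jensen's inequality gives $\sigma_w^z(x)\ge U_w^3$. By (3),
$$\big(\sqrt{\nu_w^z(x)}-\sqrt{\sigma_w^z(x)}\big)^2\le K^2\min\{d_w,\ d_w^2/U_w^3\}.$$
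There are $s^4$ pairs $(z,x)$. Lemma 3 therefore gives a single $w$ with
$$\sum_zH^2(\nu_w^z,\sigma_w^z)=O(s^6l^{3/2}).$$
By (5), Lemma 2 applies with $h=Cs^6l^{3/2}$ for an absolute constant $C$. The requirement $h\le1$ holds when $s^4l$ is small enough. ∎

### Proof of Theorem 3

Write $L=\ln(1/l)$. We take $l_s$ small enough that each squared Hellinger bound below is at most 1.

**(a)** Start $Z$ from the law of the state at depth $1/2$. Two leaves that separate at depth $1/2+t_w$ are at distance $1-2t_w\in[1/2,1]$. Their joint law is $\xi_w(x_1,x_2)=\mathbb E[\pi_w(x_1)\pi_w(x_2)]$.

Put $U_w=\mathbb E\varphi(\sqrt{\pi_w(x_1)\pi_w(x_2)})$. As in the proof of Theorem 2, now with $r=2$, we get $|\xi_{w+1}(x)-\xi_w(x)|\le Kd_w$ and $\xi_w(x)\ge U_w^2$. By (3) and Lemma 3, some $w$ has $H^2(\xi_w,\xi_{w+1})=O(s^4l^2L^2)$.

The two distances differ by $2l$, so the estimator distinguishes them with error probability at most $\delta$. The claim follows from (4) and $\ln(1/(4\delta))\ge\frac12\ln(1/\delta)$.

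**(b)** Start gadget $w$ from $\mu$, and write $\eta=\eta_w$. By reversibility we may reroot it at the parent of $a,b$. Its leaf law is then
$$\nu(x)=\sum_i\mu(i)P_\eta(i,x_1)P_\eta(i,x_2)P_{\eta+2l}(i,x_3).$$
Replacing $\eta+2l$ by $\eta$ gives a symmetric law. Hence
$$H(\nu,\tilde\nu)\le2\sum_{i:\mu(i)>0}\sum_x\Big|\sqrt{P_{\eta+2l}(i,x)}-\sqrt{P_\eta(i,x)}\Big|. \tag{6}$$

The support of $\mu$ is closed under the chain, and $Q$ is self-adjoint in $L^2(\mu)$. So each function $\eta\mapsto P_\eta(i,x)$ in (6) is a linear combination of at most $s$ real exponentials. Its derivative either vanishes identically or has at most $s-1$ zeros. Its square root therefore has total variation at most $s$.

The intervals $[\eta_w,\eta_w+2l)$ cover each point at most twice. Summing (6) over $w$ gives at most $4s^3$, so some $w$ has $H(\nu,\tilde\nu)\le32s^3l$.

Place this gadget between depths $1/8$ and $5/8$, and extend $b,c$ to depth 1. Below $a$, attach a balanced tree with $n-2$ leaves at depth 1 and divisions at depths $5/8,\,5/8+l,\dots$, all at most $7/8$. This tree and its copy with $b,c$ exchanged lie in $\mathbb T(n,l)$ and have different rooted topologies. Their characters arise from $\nu$ and $\tilde\nu$ through the same random map. Now apply (4).

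**(c)** By adding unused states, assume $s=3$. Let $\Lambda=-\operatorname{tr}Q$. By Lemma 2, it suffices to find $w$ with $H^2(\nu_w^z,\tilde\nu_w^z)=O(l^2L^2)$ for all $z$.

*Case 1: $\Lambda\ge16L$.* Here $\det P_{1/4}=e^{-\Lambda/4}\le l^4$. The rows of $P_{1/4}$ form a triangle of area at most $\frac{\sqrt3}2l^4$. The altitude onto its longest side has its foot on that side, and is no longer than that side. The squared altitude is thus at most $\sqrt3\,l^4$.

Replace the remaining row by this foot, which moves it by at most $2l^2$ in total variation. Row $i$ now has the form $\theta(i)R_1+(1-\theta(i))R_0$, where $R_0,R_1$ are probability vectors and $\theta(i)\in[0,1]$. Use the new matrix between depths $1/4$ and $1/2$ on all three lineages. By (3), this moves each of $\nu_w^z$ and $\tilde\nu_w^z$ by at most $12l^2$ in $H^2$.

In the modified model, each lineage draws a bit with mean $\theta(Z_{1/4})$, and then draws its leaf state from $R_0$ or $R_1$ accordingly. It suffices to compare the laws of the three bits. Put
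$$\theta_w=\mathbb E[\theta(Z_{1/4})\mid Z_{t_w}],\qquad U_w=\mathbb E[\theta_w(1-\theta_w)],$$
so that $d_w=\mathbb E(\theta_{w+1}-\theta_w)^2$.

The patterns $000$ and $111$ are unaffected by exchanging $b,c$. Each of the other six has probability at least $\mathbb E[\theta_w^2(1-\theta_w)^2]\ge U_w^2$ under the star. Its probability under either labeling differs from that under the star by at most $d_w$. By (3), the two bit laws have $H^2\le24\min\{d_w,d_w^2/U_w^2\}$. Lemma 3, applied to the three starting states, gives the required $w$.

*Case 2: $\Lambda<16L$.* For small $l$ we have $\Lambda l\le1$. Since $P_t(i,i)\ge e^{-\Lambda t}$, each of the nine functions
$$\eta\mapsto\ln\big(e^{\Lambda\eta}P_\eta(i,x)+l^2\big)$$
is nondecreasing. Each increases by at most $11L$ on $[0,1/2]$. So for some $\eta=\eta_w$, all nine increase by at most $\kappa=800\,lL$ on $[\eta,\eta+l]$. Fixing $i$ and writing $m_x=P_{\eta+l}(i,x)$, we obtain
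$$0\le m_x-e^{-\Lambda l}P_\eta(i,x)\le\kappa(m_x+l^2).$$

Let $J$ have law $P_l(i,\cdot)$. Using $(\alpha-\beta)^2\le\alpha+\beta$ for $\alpha,\beta\in[0,1]$,
$$\begin{aligned}\operatorname{Var}P_\eta(J,x)&\le\sum_{j\ne i}P_l(i,j)\big[P_\eta(j,x)+P_\eta(i,x)\big]\\&\le\kappa(m_x+l^2)+(e^{\Lambda l}-1)m_x\ \le\ 2\kappa(m_x+l^2).\end{aligned}$$

Condition on the state being $i$ at depth $t_w$. Leaf $c$ is then independent of $(a,b)$, with the same law in the gadget and the star. The pair $(a,b)$ takes the value $(x,y)$ with probability $\mathbb E[P_\eta(J,x)P_\eta(J,y)]$ in the gadget, and $m_xm_y$ in the star. The difference is a covariance.

If $m_x,m_y\ge l^2$, then Cauchy–Schwarz and (3) bound the corresponding Hellinger summand by $16\kappa^2$. Otherwise both probabilities are at most $l^2$, and so is the summand. These bounds hold for every $i$. Hence $H^2(\nu_w^z,\sigma_w^z)=O(l^2L^2)$ for every $z$, and (5) completes the proof. ∎

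### Proof of Proposition 1

Put $\varepsilon=\sqrt l$. Use slow states $1,2,3,4$ and fast states $A,B$. The transitions $1\to A$, $2\to A$, $3\to B$ and $4\to B$ have rate $\varepsilon$. Their reverses, and the transitions $A\to B$ and $B\to A$, have rate $1/l$. This chain is reversible, with stationary weights proportional to $1$ on slow states and $\varepsilon l$ on fast states.

A character showing all four slow states votes for the split that separates $\{1,2\}$ from $\{3,4\}$. Let $\alpha$ be the probability of a vote for the true split, and $\beta$ that for a given false split. Let $u,v$ be the interior vertices. There are three cases.

1. If $X_u=X_v$, the leaves are exchangeable, so this case contributes equally to $\alpha$ and $\beta$. A vote needs either a fast common state or changes on three pendant edges. The contribution is $O(\varepsilon l+\varepsilon^3)$.

2. The event that $X_u\ne X_v$ and at least one of them is slow has probability at most $2\varepsilon l$. A vote also needs a change on a pendant edge at a slow end. The contribution is $O(\varepsilon^2l)$.

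3. The event $\{X_u,X_v\}=\{A,B\}$ has probability $\Theta(\varepsilon l)$, since $P_l(A,B)\ge e^{-3}$. As $l\to0$, the law of a leaf attached to $A$ tends to $(3,3,1,1)/8$ on the slow states, and that of a leaf attached to $B$ tends to $(1,1,3,3)/8$. The conditional vote probabilities tend to $4(3^4+1)/8^4$ for the true split and $8\cdot3^2/8^4$ for a false one. These differ by $1/16$.

Thus $\alpha-\beta=\Theta(l^{3/2})$ and $\beta=O(l^{3/2})$ for small $l$. By (1), the split with the most votes is wrong with probability at most $2\exp(-\Omega(kl^{3/2}))$. ∎

## References

Aho AV, Sagiv Y, Szymanski TG, Ullman JD. 1981. Inferring a tree from lowest common ancestors with an application to the optimization of relational expressions. *SIAM J Comput* **10**: 405–421.

Aitken SJ, et al. 2020. Pervasive lesion segregation shapes cancer genome evolution. *Nature* **583**: 265–270.

An K, Prillo S, Wu W, Kristanto I, Jones MG, Song YS, Yosef N. 2026. Tree reconstruction guarantees from CRISPR-Cas9 lineage tracing data using Neighbor-Joining. *Genome Res* **36**: 1199–1208.

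Atteson K. 1999. The performance of neighbor-joining methods of phylogenetic reconstruction. *Algorithmica* **25**: 251–278.

Brinkman EK, et al. 2018. Kinetics and fidelity of the repair of Cas9-induced double-strand DNA breaks. *Mol Cell* **70**: 801–813.

Burkholder DL. 1984. Boundary value problems and sharp inequalities for martingale transforms. *Ann Probab* **12**: 647–702.

Fischer M, Steel M. 2009. Sequence length bounds for resolving a deep phylogenetic divergence. *J Theor Biol* **256**: 247–252.

Martyn I, Steel M. 2012. The impact and interplay of long and short branches on phylogenetic information content. *J Theor Biol* **314**: 157–163.

Mossel E, Steel M. 2004. A phase transition for a random cluster model on phylogenetic trees. *Math Biosci* **187**: 189–203.

Spencer Chapman M, et al. 2025. Prolonged persistence of mutagenic DNA lesions in somatic cells. *Nature* **638**: 729–738.

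Steel M, Leuenberger C. 2017. The optimal rate for resolving a near-polytomy in a phylogeny. *J Theor Biol* **420**: 174–179.

Steel MA, Székely LA. 2002. Inverting random functions II: explicit bounds for discrete maximum likelihood estimation, with applications. *SIAM J Discrete Math* **15**: 562–575.

Townsend JP. 2007. Profiling phylogenetic informativeness. *Syst Biol* **56**: 222–231.

Wang R, Zhang R, Khodaverdian A, Yosef N. 2023. Theoretical guarantees for phylogeny inference from single-cell lineage tracing. *Proc Natl Acad Sci* **120**: e2203352120.
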